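# A SHORT PROOF OF THE SAMPLING THEOREM FOR ZERO-MEAN PERIODIC PIECEWISE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vetterli, Marziliano and Blu showed that a zero-mean periodic signal with $K$ polynomial pieces of degree at most $R$ can be recovered from exact uniform samples taken through a suitable differentiated sinc kernel. In discrete time, $2K(R+1)+1$ samples per period suffice. In continuous time, $2K+1$ suffice for signals of class $C^{R-1}$. We derive both theorems from a one-line identity for linear recurrences, which goes back to Massey and which we prove. It computes each missing Fourier coefficient from the preceding ones. The proof is constructive, yet it never locates the breakpoints and uses no Vandermonde matrix, rank computation or root finding.

## 1. INTRODUCTION

The classical sampling theorem recovers a bandlimited signal because the samples reveal its whole spectrum. A piecewise polynomial is in general not bandlimited, and the samples

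$$y[l]=\langle x(t),\psi(t-lT)\rangle \tag{1}$$

taken through a lowpass kernel $\psi$ reveal only a few of its frequencies. Vetterli, Marziliano and Blu [1, 2] showed that, for zero-mean periodic signals with a bounded number of pieces of bounded degree, a wide enough band still determines the signal.

Their proof follows Prony's method. One solves a Toeplitz system for a filter, shows that its zeros mark the breakpoints, finds these zeros, and solves a Vandermonde system for the weights. Concise accounts are in [3, Sec. II], [4, Thm. 2] and [5, Sec. 2.2]. The shortest earlier argument we know subtracts two candidate solutions and invokes the invertibility of Vandermonde matrices, or equivalently polynomial interpolation [4, Thm. 3], [5, Sec. 2.2]. It proves uniqueness but gives no reconstruction formula.

We ask whether the breakpoints and weights need to be identified at all. They do not. The spectrum of the differentiated signal obeys a linear recurrence, and the mere existence of this recurrence yields a formula for the next coefficient.

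The ingredients are old. The computation behind Lemma 1 is a matrix form of the interchange of sums in Massey's theorem on shift registers [6, Thm. 1]. Completing a spectrum by recursion, once the error locator is known, is Blahut's method for decoding Reed–Solomon codes [7]. Linear prediction of Fourier data is also used in imaging, including for piecewise constant and piecewise polynomial models [8, 9, 10]. Our contribution is to show that this one computation replaces all of Prony's method in the proof of Theorems 1 and 2 of [1].

After fixing notation, we treat discrete time and then continuous time, in each case passing from Diracs to piecewise polynomials. Each statement comes directly after its proof. Sections 4.3 and 5 are supplements on which the two theorems do not depend.

## 2. DEFINITIONS

Signals may be real or complex, and $K\ge1$, $R\ge0$ are integers. The period is $\tau$, the sampling step is $T$, and the number of samples $P=\tau/T$ is an integer. In discrete time we write the integers $n,N,M$ for $t,\tau,T$. The inner product $\langle f,g\rangle$ is the integral, or sum, of $f\bar g$ over one period. We put

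$$e_m(t)=e^{j2\pi mt/\tau},\qquad X[m]=\langle x,e_m\rangle,\qquad m\in\mathbb Z .$$

**Definition 1.** *A periodic signal has $K$ pieces of degree at most $R$ if there are breakpoints $t_0<\dots<t_K=t_0+\tau$ such that it agrees with a polynomial of degree at most $R$ on each $[t_k,t_{k+1})$.*

Adjacent polynomials may coincide, so $K$ is only an upper bound.

**Definition 2.** *The kernel of order $r\ge0$ and band $[-L,L]$ is*

$$\psi=\sum_{m=-L}^{L}D[m]^r\,e_m ,$$

*where $D[m]=1-e^{-j2\pi m/N}$ in discrete time, $D[m]=j2\pi m$ in continuous time, and $D[m]^0=1$.*

Up to a known constant factor, these are the kernels of [1]. Order $0$ is the periodic sinc.

Set $U[m]=\overline{D[m]}^{\,r}X[m]$ for all $m\in\mathbb Z$. Substituting $\psi$ in (1) gives $y[l]=\sum_{|m|\le L}U[m]e^{j2\pi ml/P}$. If $P\ge2L+1$, the frequencies $-L,\dots,L$ are distinct modulo $P$, and therefore

$$U[m]=\frac1P\sum_{l=0}^{P-1}y[l]\,e^{-j2\pi ml/P},\qquad |m|\le L. \tag{2}$$

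It remains to continue $U$ beyond this band.

## 3. DISCRETE-TIME PERIODIC SIGNALS

### 3.1. Streams of Diracs

The spectrum of at most $L$ Diracs per period, with weights $c_k$ at positions $n_k$, has the form

$$U[m]=\sum_{k=0}^{L-1}c_k u_k^m,\qquad m\in\mathbb Z, \tag{3}$$

with $u_k=e^{-j2\pi n_k/N}$. Consider any sequence of this form with nonzero complex $u_k$. Weights may vanish and the $u_k$ may repeat.

Define $a=(a_1,\dots,a_L)^{\mathsf T}$ by $\prod_k(1-u_kz^{-1})=1-\sum_{i=1}^La_iz^{-i}$. Setting $z=u_k$, multiplying by $c_ku_k^m$ and summing over $k$ gives

$$U[m]=\sum_{i=1}^{L}a_i\,U[m-i],\qquad m\in\mathbb Z. \tag{4}$$

We will not need to find $a$. Fix $m$ and arrange the $2L$ preceding terms in a vector $b$ and a symmetric matrix $H$:

$$b_i=U[m-i],\qquad H_{ik}=U[m-i-k],\qquad 1\le i,k\le L. \tag{5}$$

Equation (4) at $m$ says that $U[m]=a^{\mathsf T}b$. At $m-1,\dots,m-L$ it says that $Ha=b$. Thus the system $Hh=b$ is solvable, and every solution $h$ satisfies

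$$\boxed{\,b^{\mathsf T}h=a^{\mathsf T}Hh=a^{\mathsf T}b=U[m]\,} \tag{6}$$

where ${}^{\mathsf T}$ is the transpose without conjugation. This proves:

**Lemma 1.** *If $U$ satisfies some recurrence (4), then each term is computed from the $2L$ terms before it by $U[m]=b^{\mathsf T}h$, where $h$ is any solution of the consistent system $Hh=b$ defined by (5).*¹

The reversed sequence $U[-m]$ is again of the form (3), with $1/u_k$ in place of $u_k$. Applying the lemma repeatedly in both directions, starting from (2), we obtain:

**Lemma 2.** *In discrete or continuous time, suppose the kernel has band $[-L,L]$, the sequence $U=\overline D^{\,r}X$ has the form (3), and $P\ge2L+1$. Then (2) and (6) compute every $U[m]$ from the samples.*

For $r=0$ we have $U=X$, and an inverse Fourier transform gives the first result of [1].

**Proposition 1.** *An $N$-periodic stream of at most $K$ weighted Diracs is recovered from its $N/M$ samples through the kernel of order $0$ and band $[-K,K]$, provided $M$ divides $N$ and $N/M\ge2K+1$.*

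¹ With the pseudo-inverse this reads $U[m]=b^{\mathsf T}H^\dagger b$, the familiar vanishing of a generalized Schur complement.

### 3.2. Piecewise Polynomials

Let $x$ have zero mean and $K$ pieces of degree at most $R$. Take $r=R+1$ and $L=K(R+1)$.

Multiplying a spectrum by $\overline{D[m]}=1-e^{j2\pi m/N}$ corresponds to taking the difference $\nabla x[n]=x[n]-x[n+1]$. Hence $U$ is the spectrum of $\nabla^{R+1}x$. A difference lowers the degree of a polynomial, so $\nabla^{R+1}x[n]=0$ whenever $n,\dots,n+R+1$ lie in one piece. Every other $n$ is congruent modulo $N$ to $n_k-s$, for one of the $K$ breakpoints $n_k$ and some $1\le s\le R+1$.

Thus $\nabla^{R+1}x$ has at most $L$ nonzero values per period, and $U$ has the form (3). When $N/M\ge2L+1$, Lemma 2 supplies all of $U$. Since $X[0]=0$ and $D[m]\neq0$ for $0<m<N$,

$$x[n]=\frac1N\sum_{m=1}^{N-1}\frac{U[m]}{(1-e^{j2\pi m/N})^{R+1}}\;e^{j2\pi mn/N}. \tag{7}$$

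We have proved Theorem 1 of [1].

**Theorem 1.** *Let $x[n]$ be $N$-periodic, with zero mean and $K$ pieces of degree at most $R$. Suppose $M$ divides $N$ and $N/M\ge2K(R+1)+1$. Let $\psi$ be the kernel of order $R+1$ and band $[-K(R+1),K(R+1)]$. Then the samples*

$$y[l]=\langle x[n],\psi[n-lM]\rangle,\qquad l=0,\dots,N/M-1,$$

*determine $x$ among all such signals, and (2), (6), (7) reconstruct it.*

## 4. CONTINUOUS-TIME PERIODIC SIGNALS

Lemma 2 does not require the positions to lie on a grid, so we only have to check (3) again. In this section $u_k=e^{-j2\pi t_k/\tau}$.

### 4.1. Streams of Diracs

For Diracs of weights $c_k$ at $t_0,\dots,t_{K-1}$ and $r=0$, we have $U[m]=X[m]=\sum_kc_ku_k^m$. Lemma 2 with $L=K$ gives every coefficient. By the geometric sum formula, the weight at any point $t$ is then $\lim_{Q\to\infty}Q^{-1}\sum_{m=1}^{Q}U[m]e_m(t)$.

**Proposition 2.** *A $\tau$-periodic stream of at most $K$ weighted Diracs is recovered from its samples through the kernel of order $0$ and band $[-K,K]$, provided $\tau/T$ is an integer and $\tau/T\ge2K+1$.*

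### 4.2. Piecewise Polynomials

Let $f$ be a periodic piecewise polynomial with breakpoints $t_k$, and let $f'$ be its derivative taken piece by piece. Integration by parts gives, for every $m\in\mathbb Z$,

$$\frac{j2\pi m}{\tau}\langle f,e_m\rangle=\langle f',e_m\rangle+\sum_{k=0}^{K-1}\bigl(f(t_k^+)-f(t_k^-)\bigr)u_k^m. \tag{8}$$

Now let $x\in C^{R-1}$ have zero mean and $K$ pieces of degree at most $R$. For $R=0$ no continuity is assumed. Take $r=R+1$ and $L=K$.

Apply (8) to $f=x,x',\dots,x^{(R)}$ in turn. Jumps occur only at the last step, and at that step $f'=0$. Writing $J_k$ for the jump of $x^{(R)}$ at $t_k$, we get

$$U[m]=(-j2\pi m)^{R+1}X[m]=(-\tau)^{R+1}\sum_{k=0}^{K-1}J_ku_k^m. \tag{9}$$

This has the form (3), so Lemma 2 supplies all of $U$ when $\tau/T\ge2K+1$. Since $X[0]=0$,

$$x(t)=\frac1\tau\sum_{m\ne0}\frac{U[m]}{(-j2\pi m)^{R+1}}\;e^{j2\pi mt/\tau}. \tag{10}$$

The series converges in $L^2$, which determines $x$ everywhere because $x$ is right-continuous. For $R\ge1$ it converges uniformly, since $U$ is bounded. We have proved Theorem 2 of [1].

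**Theorem 2.** *Let $x(t)\in C^{R-1}$ be $\tau$-periodic, with zero mean and $K$ pieces of degree at most $R$. Suppose $\tau/T$ is an integer and $\tau/T\ge2K+1$. Let $\psi$ be the kernel of order $R+1$ and band $[-K,K]$. Then the samples*

$$y[l]=\langle x(t),\psi(t-lT)\rangle,\qquad l=0,\dots,\tau/T-1,$$

*determine $x$ among all such signals, and (2), (6), (10) reconstruct it.*

### 4.3. Pieces That Do Not Join Smoothly

Without the assumption $x\in C^{R-1}$, differentiation produces derivatives of Diracs, a case treated in [2]. Lemma 1 covers it unchanged.

Keeping all the jump terms in (8) gives $U[m]=\sum_kp_k(m)u_k^m$, with polynomials $p_k$ of degree at most $R$. The filter $1-uz^{-1}$ sends $p(m)u^m$ to $(p(m)-p(m-1))u^m$, lowering the degree of $p$. Hence $\prod_k(1-u_kz^{-1})^{R+1}$ annihilates $U$, which is a recurrence (4) with $L=K(R+1)$. The same argument applies to $U[-m]$. Lemma 1 therefore continues (2) in both directions, and (10) holds in $L^2$.

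**Proposition 3.** *Theorem 2 holds without the assumption $x\in C^{R-1}$ if the band is $[-K(R+1),K(R+1)]$ and $\tau/T\ge2K(R+1)+1$.*

## 5. RECOVERING THE BREAKPOINTS

Formula (10) is an infinite series. If the finite list of parameters is wanted, as in [1], it follows from the generating function used in algebraic decoding.

Let $U$ have the form (3), and let $h$ be any solution of $Hh=b$ at $m=L+1$. This system says that $E[m]=U[m]-\sum_{i=1}^Lh_iU[m-i]$ vanishes for $m=1,\dots,L$. As a combination of shifts of $U$, the sequence $E$ also satisfies (4). Hence $E[m]=0$ for all $m\ge1$. For $|z|$ small, put

$$G(z)=\sum_{m\ge1}U[m]z^m=\sum_k\frac{c_ku_kz}{1-u_kz}.$$

For $m>L$, the coefficient of $z^m$ in $(1-\sum_ih_iz^i)\,G(z)$ is $E[m]=0$. This product is therefore a polynomial, known from $h$ and $U[1],\dots,U[L]$, and so $G$ is a known rational function. When the $u_k$ are distinct, its poles are the points $1/u_k$ with $c_k\ne0$, and its residues there are $-c_k/u_k$.

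**Proposition 4.** *Under the hypotheses of Proposition 2 or Theorem 2, the nonzero weights or jumps $J_k$, and their positions, are obtained from (2), one $K\times K$ linear system and one partial fraction expansion.*

## 6. CONCLUSION

Both sampling theorems of [1] follow, with their original kernels and sample counts, from three facts. The samples give the central coefficients (2), these coefficients obey a recurrence (4), and identity (6) continues them.

Compared with Prony's method, the proof omits the identification of the filter, its factorization and the recovery of the weights. It needs no separate treatment of vanishing weights or singular systems. The subtraction argument is of similar length if one takes the Vandermonde theorem for granted and asks only for uniqueness. Identity (6) does without that theorem, using only the symmetry of $H$, and it also gives the reconstruction. All statements concern exact samples, and we make no claim about stability under noise.

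## 7. REFERENCES

[1] M. Vetterli, P. Marziliano and T. Blu, "A sampling theorem for periodic piecewise polynomial signals," *Proc. IEEE ICASSP*, 2001.

[2] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[3] P. L. Dragotti and Y. M. Lu, "On sparse representation in Fourier and local bases," arXiv:1310.6011.

[4] B. Diederichs, M. N. Kolountzakis and E. Papageorgiou, "How many Fourier coefficients are needed?," arXiv:2107.10348.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[6] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Trans. Inform. Theory*, vol. 15, no. 1, pp. 122–127, 1969.

[7] R. E. Blahut, "Transform techniques for error control codes," *IBM J. Res. Develop.*, vol. 23, no. 3, pp. 299–315, 1979.

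[8] G. Ongie and M. Jacob, "Off-the-grid recovery of piecewise constant images from few Fourier samples," arXiv:1510.00384.

[9] J. C. Ye, J. M. Kim, K. H. Jin and K. Lee, "Compressive sampling using annihilating filter-based low-rank interpolation," arXiv:1511.08975.

[10] J. P. Haldar and K. Setsompop, "Linear predictability in MRI reconstruction: Leveraging shift-invariant Fourier structure for faster and better imaging," arXiv:1903.03141.
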